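\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\smax}{s_{\mathrm{max}}}
\newcommand{\smin}{s_{\mathrm{min}}}
\newcommand{\pmax}{p_{\mathrm{max}}}
\newcommand{\dsep}{\Delta_{\mathrm{sep}}}

\title{Fair Decisions from One Inequality:\\
A Short Proof of the Boundary Theorem for Calibrated Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Turning a group-calibrated score into a binary decision usually destroys
sufficiency. Benger and Ligett showed how to restore it optimally. Their
solution rests on a theorem describing the pairs of positive predictive value
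$p$ and false omission rate $q$ that a finite-valued calibrated score can
produce. We give a short, self-contained proof of this theorem. If $\pi$ is the
base rate, then in the coordinates $1/(p-\pi)$ and $1/(\pi-q)$ the feasible
region is an intersection of half-planes, one for each score value, and all of
them come from a one-line covariance bound. This gives a single formula for the
curved boundary, from which its continuity, monotonicity and piecewise form can
be read off. We also recover the resulting procedure for minimizing loss, or
deviation from separation, under sufficiency.
\end{abstract}

\section{Introduction and Related Work}

Risk scores are usually acted upon through yes-or-no decisions. A common
fairness requirement on such decisions is \emph{sufficiency}: a given decision
should indicate the same probability of a positive outcome in every protected
group. A score may meet this requirement exactly while the decisions obtained
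by thresholding it do not \citep{chouldechova,canetti}.

To repair this by post-processing, one must know which pairs of positive
predictive value (PPV) and false omission rate (FOR) each group can attain.
\citet{baumann} study these regions and their intersection for scores with a
strictly positive density. \citet{bl} give an exact solution for finite-valued
scores. They show that the extremal pairs are attained by soft thresholds
(their Theorem~3.3). Their main structural result (Theorem~3.4) is that these
pairs form an explicit continuous, nondecreasing, piecewise hyperbolic curve,
followed by a vertical segment. Their optimization algorithm traces the upper
envelope of the group-wise curves.

Their proof builds the curve one piece at a time. It solves a fractional
knapsack problem \citep{dantzig} at each selection rate, checks that the optimal
PPV is continuous across the breakpoints, and inverts it on each piece. It then
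differentiates the resulting formulas, determines the signs of the derivatives,
and checks that the curve meets the vertical segment. Unlike the ROC regions
used for equalized odds \citep{hardt}, the region being described is in general
not convex.

\medskip\noindent{\bf Our contributions.}~~We show that the region becomes
convex after a change of coordinates, and use this to simplify the proof. Write
$\pi$ for the base rate and $S$ for the score. A PPV $p>\pi$ and a FOR $q<\pi$
are jointly attainable exactly when
\[
  \frac{\E(s-S)_+}{p-\pi}+\frac{\E(S-s)_+}{\pi-q}\;\ge\;1
  \qquad\text{for every score value } s .
\]
Each inequality is valid on the whole region, so the boundary curve is given by
one maximum of finitely many continuous nondecreasing functions. There are no
pieces to invert, differentiate or join, and no external theorem is needed. The
complete proof of both theorems is Section~\ref{sec:single} with the short
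Appendices~\ref{app:region} and~\ref{app:boundary}. Sections~\ref{sec:groups}
and~\ref{sec:opt} are not part of that proof. They derive the consequences for
fair classification, for any finite number of groups.

Several ingredients are known. Our covariance bound is the pointwise argument of
\citet{np}. Its optimized form is the formula of \citet{ru} for conditional
value-at-risk, written with the quantile loss as in \citet{bkk}. Feasibility can
also be viewed as a convex-order condition \citep{blackwell}, which
\citet[Lemma~1]{ab} reduce, for two-point distributions, to a test on one tail
mean. \citet{fk} use reciprocal scales to straighten precision--recall curves.
From \citet{bl} we take the framework, the device of mixing with an independent
coin, and the optimization strategy of Section~\ref{sec:opt}. What we add is the
reciprocal form of the constraints and the resulting proof of the boundary
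theorem.

\section{Preliminaries}

Throughout, $Y$ is a binary target, $S\in[0,1]$ is a finite-valued score, and
$A$ is a finite-valued protected attribute. We write $\pi:=P(Y=1)$ and
$x_+:=\max\{x,0\}$.

\begin{definition}[Calibration]
$S$ is \emph{calibrated} if $\E[Y\mid S]=S$, and \emph{group-calibrated} if
$\E[Y\mid S,A]=S$.
\end{definition}

\begin{definition}[Classifiers and predictive values]
A \emph{classifier based on $S$} is a binary random variable $R$ that is
independent of $Y$ given $S$. Classifiers based on $(S,A)$ are defined likewise.
The \emph{selection rate} is $\mu:=P(R=1)$. If $0<\mu<1$, then $R$ is
\emph{nonconstant}, and its PPV and FOR are
\[
  p:=P(Y=1\mid R=1),\qquad q:=P(Y=1\mid R=0).
\]
\end{definition}

\begin{definition}[Sufficiency]
$R$ satisfies \emph{sufficiency} if $Y$ is independent of $A$ given $R$.
\end{definition}

Exchanging the labels of $R$ exchanges $p$ and $q$. As in \citet{bl}, we work
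throughout with $q\le p$.

\section{Feasibility for a Single Group}\label{sec:single}

In this section we ignore $A$. Let $S$ be calibrated, with support
$\smax=s_1>\dots>s_m=\smin$ and $m\ge2$. In particular, $\E S=\pi$.

\begin{definition}[Feasible region and its boundary]
For $0<\mu<1$, let $\CC_\mu$ be the set of pairs $(p,q)$ with $q\le p$ attained
by classifiers based on $S$ with selection rate $\mu$. Let $p^*(\mu)$ be the
supremum of $p$, and $q^*(\mu)$ the infimum of $q$, over $\CC_\mu$. The
\emph{feasible region} and its \emph{nontrivial boundary} are
\[
  \CC:=\bigcup_{0<\mu<1}\CC_\mu,\qquad
  \partial\CC:=\{(p^*(\mu),q^*(\mu)):0<\mu<1\}.
\]
\end{definition}

Put $\mu_0:=0$, $\mu_k:=P(S\ge s_k)$ and $I_k:=(\mu_{k-1},\mu_k]\cap(0,1)$. For
$\mu\in I_k$, the \emph{soft threshold} $R^*(\mu)$ selects every score above
$s_k$, no score below $s_k$, and the score $s_k$ with probability
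$(\mu-\mu_{k-1})/P(S=s_k)$. Its selection rate is $\mu$.

\subsection{Linear Constraints on the Feasible Region}

The score distribution enters through the numbers
\begin{equation}\label{eq:cd}
  c_k:=\E(S-s_k)_+,\qquad d_k:=\E(s_k-S)_+,\qquad
  \text{which satisfy}\quad \pi+d_k=s_k+c_k .
\end{equation}
All are positive except $c_1=d_m=0$. Hence $d_1=\smax-\pi$ and $c_m=\pi-\smin$.

Let $R$ be nonconstant and let $\kappa:=\operatorname{Cov}(R,Y)$. We compute
$\kappa$ in two ways. First, $\kappa=\E[R(Y-\pi)]=\E[(1-R)(\pi-Y)]$, that is,
\begin{equation}\label{eq:cov}
  \kappa=\mu(p-\pi)=(1-\mu)(\pi-q).
\end{equation}
Second, $\E[Y\mid S,R]=S$, and $R-\mu$ has mean zero and lies between $-\mu$
and $1-\mu$. So for every $k$,
\begin{equation}\label{eq:key}
  \kappa=\E\big[(R-\mu)(S-s_k)\big]\;\le\;\mu\,d_k+(1-\mu)\,c_k ,
\end{equation}
with equality if $R$ selects every score above $s_k$ and none below it. For
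$\kappa>0$, dividing \eqref{eq:key} by $\kappa$ and using \eqref{eq:cov}
eliminates the selection rate:
\begin{equation}\label{eq:half}
  \frac{d_k}{p-\pi}+\frac{c_k}{\pi-q}\;\ge\;1 .
\end{equation}
These turn out to be the only constraints.

\begin{theorem}\label{thm:region}
\leavevmode
\begin{enumerate}
\item[(a)] For $\mu\in I_k$, the soft threshold $R^*(\mu)$ attains
$(p^*(\mu),q^*(\mu))$, and this pair satisfies the $k$-th inequality
\eqref{eq:half} with equality.
\item[(b)] $\CC$ consists of $(\pi,\pi)$ and the pairs with $q<\pi<p$ that
satisfy \eqref{eq:half} for all $k$. The set $\partial\CC$ consists of those of
the latter pairs for which equality holds for some $k$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:region} for the proof. Part~(a) contains Theorem~3.3 of
\citet{bl}. Part~(b) says that $\CC\setminus\{(\pi,\pi)\}$ is an unbounded
convex polygon in the coordinates $\big(1/(p-\pi),\,1/(\pi-q)\big)$.

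The proof also supplies a classifier for each feasible pair with $q<\pi<p$. Let
$\mu=(\pi-q)/(p-q)$, and let $1/\eta$ be the smallest left-hand side in
\eqref{eq:half}. Follow $R^*(\mu)$ with probability $\eta$, and otherwise toss
an independent coin of bias $\mu$.

\subsection{A Single Formula for the Boundary}

It remains to solve the constraints for $q$. The case $k=1$ of \eqref{eq:half}
says that $p\le\smax$. For $k\ge2$ it says that
\[
  \frac1{\pi-q}\;\ge\;h_k(p):=\frac1{c_k}\Big(1-\frac{d_k}{p-\pi}\Big).
\]
Since $h_m\equiv1/c_m$ is positive, these $m-1$ conditions together say that
$q\ge Q(p)$, where
\begin{equation}\label{eq:Q}
  Q(p):=\pi-\frac1{\max_{2\le k\le m}h_k(p)}\qquad(p>\pi).
\end{equation}
Set $Q(\pi):=\smin$. To name the pieces of this curve, let
$p_k:=\E[S\mid S\ge s_k]$, so that $p_1=\smax$ and $p_m=\pi$, and let
$J_k:=p^*(I_k)$ for $k\ge2$. We can now state the boundary theorem.

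\begin{theorem}[{\citealp[Theorem~3.4]{bl}}]\label{thm:boundary}
The function $Q$ is continuous and nondecreasing on $[\pi,\smax]$, and
\begin{equation}\label{eq:C}
  \CC=\{(\pi,\pi)\}\cup\{(p,q):\pi<p\le\smax,\ Q(p)\le q<\pi\}.
\end{equation}
The closure of $\partial\CC$ is the union of the graph of $Q$ over
$[\pi,\smax]$ and the vertical segment $\{\smax\}\times[Q(\smax),\pi]$. For
$2\le k\le m$ we have $J_k=[p_k,p_{k-1})\setminus\{\pi\}$, and
\begin{equation}\label{eq:piece}
  Q(p)=\frac{(\pi-c_k)p-s_k\pi}{p-s_k-c_k}\qquad\text{for }p\in J_k .
\end{equation}
\end{theorem}

See Appendix~\ref{app:boundary} for the proof. The pieces of the boundary are
the edges of the polygon. The edge $k=1$ is the vertical segment, the edge $k=m$
is the horizontal segment at $q=\smin$, and each remaining edge is an arc of the
hyperbola $(p-\pi-d_k)(\pi-q-c_k)=c_kd_k$. For $k<m$, the deterministic
threshold $\mathbf 1\{S\ge s_k\}$ gives equality in \eqref{eq:key} for both $k$
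and $k+1$. These thresholds are therefore the vertices.

\section{Feasibility Under Sufficiency}\label{sec:groups}

Now let $S$ be group-calibrated, with at least two values in each group, and
consider classifiers based on $(S,A)$. Section~\ref{sec:single} applies
conditionally on $A=a$, and we mark the resulting quantities with a superscript
$a$. A classifier that is nonconstant in every group satisfies sufficiency
exactly when all groups have the same pair $(p,q)$. The attainable pairs thus
form $\bigcap_a\CC^a$, which, like \citet{bl}, we assume to be nonempty. Put
\[
  \pi^-:=\min_a\pi^a,\qquad \pi^+:=\max_a\pi^a,\qquad
  \sigma:=\min_a\smax^a,\qquad \bar Q:=\max_a Q^a .
\]
By \eqref{eq:C}, the intersection is given by $\pi^+<p\le\sigma$ and
$\bar Q(p)\le q<\pi^-$, together with the point $(\pi,\pi)$ if all base rates
agree. The algorithm of \citet{bl} also evaluates the endpoints of the boundary,
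so we include the limiting cases and define
\[
  \DD:=\{(p,q):\pi^+\le p\le\sigma,\ \bar Q(p)\le q\le\pi^-\},\qquad
  \Gamma:=\{(p,q)\in\DD: q=\bar Q(p)\text{ or }p=\sigma\}.
\]
The function $\bar Q$ is continuous and nondecreasing. Let $\pmax$ be the
largest $p\in[\pi^+,\sigma]$ with $\bar Q(p)\le\pi^-$. Then $\Gamma$ is the
graph of $\bar Q$ over $[\pi^+,\pmax]$, followed by a vertical segment if
$\pmax=\sigma$. For two groups, this is the curve traced by their Algorithm~1.

Say that $R$ \emph{realizes} $(p,q)$ if $P(Y=1\mid R=1,A=a)=p$ and
$P(Y=1\mid R=0,A=a)=q$ whenever the conditioning event has positive probability.
Such a classifier satisfies sufficiency. Every point of $\DD$ is realized: in
group $a$, use the mixture following Theorem~\ref{thm:region} if $q<\pi^a<p$,
select nobody if $q=\pi^a$, and select everybody in the remaining case
$q<\pi^a=p$.

\section{Minimizing Loss and Deviation from Separation}\label{sec:opt}

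We turn to choosing a point of $\DD$. Suppose that $R$ realizes $(p,q)$ with
overall selection rate $\mu$, and let $\delta:=p-q$. From
$\pi=\mu p+(1-\mu)q$ we get
\begin{equation}\label{eq:ray}
  p=\pi+(1-\mu)\delta,\qquad q=\pi-\mu\delta .
\end{equation}
Let a false negative cost $\ell_{01}$ and a false positive cost $\ell_{10}$,
with $\ell_{01}+\ell_{10}>0$. The expected loss is
$L=\ell_{01}(1-\mu)q+\ell_{10}\,\mu(1-p)$, or equivalently
\begin{equation}\label{eq:L}
  L=\ell_{01}\pi(1-\mu)+\ell_{10}(1-\pi)\mu
    -(\ell_{01}+\ell_{10})\,\mu(1-\mu)\delta .
\end{equation}
The deviation from separation of \citet{bl25} is
$\dsep:=\E\big|P(R=1\mid A,Y)-P(R=1\mid Y)\big|$. For $\delta>0$ it equals (see
Appendix~\ref{app:sep})
\begin{equation}\label{eq:sep}
  \dsep=K\Big(\frac1\delta-\frac{\mu(1-\mu)\delta}{\pi(1-\pi)}\Big),
  \qquad K:=\E|\pi^A-\pi| .
\end{equation}
At a fixed $\mu$, neither objective increases with $\delta$. This yields the
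optimality results of \citet[Sections~5 and~6]{bl}.

\begin{theorem}\label{thm:opt}
Among the classifiers that realize a point of $\DD$, each of $L$ and $\dsep$
attains its minimum on $\Gamma$. A minimizer can be found by comparing finitely
many points of $\Gamma$, obtained by solving equations of degree at most two.
Every nonconstant minimizer of $L$ has its pair on $\Gamma$, and so does every
minimizer of $\dsep$ when $K>0$.
\end{theorem}

The proof, including the list of candidate points, is in
Appendix~\ref{app:opt}.

\section{Conclusion}

The PPV and FOR attainable from a calibrated score are governed by one
covariance bound, applied once at each score value. In reciprocal coordinates
these bounds are linear. The soft thresholds are the edges of the resulting
polygon, the deterministic thresholds are its vertices, and the boundary theorem
describes the same polygon in the original coordinates. The change of
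coordinates depends on the base rate, so it does not in general straighten all
groups at once. This is why quadratic equations remain in the fair optimization
problem.

\appendix

\section{Proof of Theorem~\ref{thm:region}}\label{app:region}

\begin{proof}
Fix $\mu\in I_k$ and let $\kappa^*(\mu):=\min_j\{\mu d_j+(1-\mu)c_j\}>0$. By
\eqref{eq:key}, no classifier of rate $\mu$ has covariance above
$\kappa^*(\mu)$. The soft threshold $R^*(\mu)$ meets the $k$-th bound with
equality, so the minimum is attained at $j=k$ and $R^*(\mu)$ has covariance
$\kappa^*(\mu)$. Following $R^*(\mu)$ with probability $\eta\in[0,1]$, and an
independent coin of bias $\mu$ otherwise, preserves the rate and multiplies the
covariance by $\eta$. By \eqref{eq:cov}, the convention $q\le p$ means
$\kappa\ge0$, and therefore
\[
  \CC_\mu=\Big\{\Big(\pi+\frac{\kappa}{\mu},\ \pi-\frac{\kappa}{1-\mu}\Big):
  0\le\kappa\le\kappa^*(\mu)\Big\}.
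\]
The value $\kappa=0$ gives $(\pi,\pi)$, and $\kappa=\kappa^*(\mu)$ gives
$(p^*(\mu),q^*(\mu))$. This proves~(a).

A pair with $q<\pi<p$ satisfies \eqref{eq:cov} for exactly one choice of
$\mu\in(0,1)$ and $\kappa>0$, namely $\mu=(\pi-q)/(p-q)$ and
$\kappa=\mu(p-\pi)$. It thus lies in $\CC$ iff $\kappa^*(\mu)/\kappa\ge1$, and
in $\partial\CC$ iff $\kappa^*(\mu)/\kappa=1$. This ratio is the smallest
left-hand side in \eqref{eq:half}, which proves~(b).
\end{proof}

\section{Proof of Theorem~\ref{thm:boundary}}\label{app:boundary}

\begin{proof}
Each $h_k$ is continuous and nondecreasing for $p>\pi$, hence so is $Q$. As
$p\downarrow\pi$, every $h_k$ with $k<m$ tends to $-\infty$, so
$Q(p)=\pi-c_m=\smin$ near $\pi$.

The inequalities \eqref{eq:half} amount to $p\le\smax$ and $q\ge Q(p)$, so
Theorem~\ref{thm:region}(b) gives \eqref{eq:C}. It also shows that $\partial\CC$
is the part of $\CC$ where $p=\smax$ or $q=Q(p)$. Taking the closure adds only
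the two endpoints $(\pi,\smin)$ and $(\smax,\pi)$.

Finally, let $k\ge2$, $\mu\in I_k$ and $p=p^*(\mu)$. By
Theorem~\ref{thm:region}(a), the maximum in \eqref{eq:Q} is $h_k(p)$, so
$Q(p)=\pi-c_k(p-\pi)/(p-\pi-d_k)$. By \eqref{eq:cd}, this is \eqref{eq:piece}.
For the endpoints of $J_k$, note that $\E[R(S-s_k)]=c_k$ when $R$ is any of
$R^*(\mu)$, $\mathbf 1\{S\ge s_{k-1}\}$ and $\mathbf 1\{S\ge s_k\}$. Thus
$p^*(\mu)$, $p_{k-1}$ and $p_k$ are the values of $x\mapsto s_k+c_k/x$ at $\mu$,
$\mu_{k-1}$ and $\mu_k$, which gives $J_k=[p_k,p_{k-1})\setminus\{\pi\}$.
\end{proof}

\section{Formula for the Deviation from Separation}\label{app:sep}

Expanding the expectation over $Y$ gives
\[
  \dsep=\E_A\sum_{y\in\{0,1\}}
  \big|P(R=1,Y=y\mid A)-P(Y=y\mid A)\,P(R=1\mid Y=y)\big| .
\]
When $\delta>0$, the selection rate in group $a$ is $(\pi^a-q)/\delta$. The
expression inside the absolute value is therefore $f_y(\pi^A)$, where
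\begin{align*}
  f_1(x)&:=p\,(x-q)/\delta-x\,P(R=1\mid Y=1),\\
  f_0(x)&:=(1-p)(x-q)/\delta-(1-x)\,P(R=1\mid Y=0).
\end{align*}
Both functions are affine, and both vanish at $x=\pi$ because
$\mu=(\pi-q)/\delta$. Their slopes are determined by $f_1(0)=-pq/\delta$ and
$f_0(1)=(1-p)(1-q)/\delta$. Hence
\[
  \dsep=\frac K\delta\Big(\frac{pq}{\pi}+\frac{(1-p)(1-q)}{1-\pi}\Big)
       =\frac K\delta\Big(1-\frac{(p-\pi)(\pi-q)}{\pi(1-\pi)}\Big),
\]
and substituting \eqref{eq:ray} yields \eqref{eq:sep}.

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

\begin{proof}
A point of $\DD$ with $\delta=0$ has $p=q=\pi^a$ for all $a$. This forces $K=0$,
and the point is not on $\Gamma$, since $Q^a(\pi^a)<\pi^a<\smax^a$. So
$\delta>0$ on $\Gamma$, and there $(p,q)$ determines $\mu$ and both objectives.

\emph{Reduction to $\Gamma$.} Let $R$ realize a point of $\DD\setminus\Gamma$
with rate $\mu$. Keep $\mu$ fixed and increase $\delta$ in \eqref{eq:ray}. The
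constraints $p\ge\pi^+$ and $q\le\pi^-$ continue to hold. Since $\DD$ is bounded
and $\bar Q$ is continuous, there is a first moment at which $p=\sigma$ or
$q=\bar Q(p)$. The point reached lies on $\Gamma$ and is realized with the same
rate $\mu$. By \eqref{eq:L}, its loss is no larger than that of $R$, and is
strictly smaller if $0<\mu<1$. By \eqref{eq:sep}, its deviation from separation
is strictly smaller if $K>0$, and is zero if $K=0$.

\emph{Search along $\Gamma$.} Cut $[\pi^+,\sigma]$ at the breakpoints $p^a_k$ of
all groups. By \eqref{eq:piece}, on each piece every $Q^a$ is a single
fractional-linear function, possibly constant. Add the constant $\pi^-$ to this
list of functions, and cut again wherever two distinct functions on the list
agree. These are equations of degree at most two. Now $[\pi^+,\pmax]$ is a union
of finitely many closed pieces, on each of which $\bar Q$ is a single
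fractional-linear function.

By \eqref{eq:ray}, we have $\mu\delta=\pi-q$ and $(1-\mu)\delta=p-\pi$. Both
\eqref{eq:L} and \eqref{eq:sep} therefore have the form
\[
  \frac{\alpha\,pq+\beta p+\gamma q+\zeta}{p-q}
\]
with constant coefficients. On a piece, substituting $q=\bar Q(p)$ gives a ratio
$N(p)/M(p)$ of polynomials of degree at most two, with no pole. Its derivative
has numerator $N'M-NM'$, which has degree at most two because the cubic terms
cancel. If this numerator vanishes identically, the objective is constant on the
piece. Otherwise its minimum is at an endpoint or at one of at most two roots.
On the vertical segment of $\Gamma$, the objective is fractional-linear in $q$
with no pole, hence monotone, and the two endpoints suffice. The best of these
finitely many candidates is a minimizer.
\end{proof}

\end{document}
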